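# Align, but never memorise: what feedback alignment learns under weight sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct feedback alignment (DFA) trains many architectures with fixed random feedback, but performs poorly on convolutional networks. The usual explanation is that convolutions cannot align with the feedback. It has remained open whether learning needs alignment at all. Here we determine what DFA learns, in the worst case over irrelevant input channels, when the first layer is a convolution with $C$ channels and kernel size $k$ on $P$ pixels. For a linear scalar teacher and a class of students that includes deep nonlinear residual networks, DFA learns the projection of the teacher onto the span of the shifted feedback maps. Its relative error is $(1-kC/P)_+$, even with unlimited data and time, while backpropagation brings the error of the same network to zero. The upper bound comes from an identity showing that DFA does as well as any aligned network. The lower bound comes from an instability: when the network gives up alignment to fit the data, filters on irrelevant channels grow exponentially. The same instability affects standard nonlinear convolutional networks of any depth with $m$ outputs, up to almost $kC=mP$. For one output, it also occurs with translation-invariant inputs.

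## Introduction

A learning rule for a deep network must convert the output error into a signal for each hidden layer. Consider a network with $h_0=x$, $a_l=W_lh_{l-1}$, $h_l=g(a_l)$ and output $\hat y=a_L\in\mathbb R^m$, and let $e=\hat y-y$. Backpropagation (BP) and direct feedback alignment (Nøkland, 2016) both move $W_l$ along $-\delta a_l\,h_{l-1}^\top$, with $\delta a_L=e$ and

$$
\delta a_l^{\rm BP}=(W_{l+1}^\top\delta a_{l+1})\odot g'(a_l),\qquad \delta a_l^{\rm DFA}=(F_le)\odot g'(a_l). \tag{1}
$$

The matrices $F_l$ are random and fixed, following an idea of Lillicrap et al. (2016). DFA works on many modern architectures (Launay et al., 2020), with convolutional networks as a persistent exception (Bartunov et al., 2018; Launay et al., 2019).

Refinetti et al. (2021) describe DFA as a process with two phases. The forward weights first align with the feedback, and the network then gives up some alignment in order to memorise the data. They attribute the failure on convolutions to the first phase, because a Toeplitz matrix cannot in general equal $F_lF_{l-1}^\top$. They also point out that DFA might find a good solution without aligning, and leave the relation between alignment and performance open.

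We show that under weight sharing the second phase can be unstable, and that alignment then determines performance exactly.

**Related Work.** Baldi et al. (2018) gave a Lyapunov function for linear networks with one hidden layer. Girotti et al. (2021) treated deep linear networks with decoupled modes, and Song et al. (2021) treated wide two-layer networks. Robertson and Koyejo (2024) found conservation laws linking adjacent layers. Our identity (8) is related to the first and last of these works. Comparing with a network whose nonlinear branch is switched off is a device also used by Pehle and Slotine (2026).

The closest negative result is that of Garg and Vempala (2022). They showed that the stationary points of feedback alignment are suboptimal when a linear network is too narrow to represent the target, and optimal otherwise. Our networks can represent the target exactly.

Launay et al. (2019) conjectured from experiments that convolutions act as bottlenecks for alignment. Chu and Bacho (2023) proposed to view alignment as a stability criterion. Recent experiments point to low-rank updates (Boeshertz et al., 2026) and to irrelevant directions of high variance (Safaai et al., 2026) as obstacles. The link between stability under all positive definite multipliers and positivity of the symmetric part is classical (Ostrowski and Schneider, 1962), and similar conditions govern adaptive filters (Ljung, 1977). Lemma 6 is a finite, scale-free result of this kind.

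**Contributions.**

1. We derive matching upper and lower bounds on the error of DFA under weight sharing, and identify the function it learns. The bounds hold from every initialisation and do not assume that training converges.
2. We show that DFA competes with every aligned network, and that a convolution can align with random feedback exactly when $kC\ge mP$.
3. We show that, on a task of polynomial size, DFA can only converge to aligned solutions, whatever lies above the first layer and however it is trained.
4. We prove failure for the standard rule (1) in nonlinear convolutional networks of any depth.

## 1. An exact law for convolutional layers

**Convolutions.** Pixels form a finite abelian group $\Omega$ of order $P\ge2$, for example an image with periodic boundaries. The kernel window is a set $\mathcal K\subset\Omega$ of size $k$ that contains $0$. The first layer has $C$ output channels, so each input channel $x^i\in\mathbb R^P$ has a filter $w^i\in\mathbb R^r$, where $r=kC$:

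$$
(W_1x)_{cp}=\sum_i\sum_{s\in\mathcal K}w^i_{cs}\,x^i_{p+s}.
$$

For $G\in\mathbb R^{C\times\Omega}$, let $H(G)\in\mathbb R^{P\times r}$ be the matrix of its shifted channels, $H(G)_{p,cs}=G_{c,p-s}$. Then

$$
G\cdot W_1x=\sum_i x^i\cdot H(G)w^i. \tag{2}
$$

**Students.** Until Sec. 4 we consider *shortcut networks*,

$$
h_1=a_1=W_1x,\qquad h_l=W_lh_{l-1}+V_l\,\phi_l(h_{l-1})\quad(2\le l\le L),\qquad \hat y=h_L .
$$

Each matrix is a linear function of its own parameters, so it may be dense, convolutional or zero. A matrix $W_l$ with $l\ge2$ may also be frozen, for example at the identity. All nonlinearities in this paper are fixed and smooth, with bounded derivatives of every positive order. We collect the trainable parameters in $\theta\in\mathbb R^N$.

DFA sends the signal $F_le$ to $h_l$, with $F_L=I$. Its mean update is $-D(\theta)$. The block of $D$ for layer $l$ is the gradient of $\mathbb E[F_le\cdot h_l]$ in the parameters of that layer, with $e$ and $h_{l-1}$ held fixed.

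We call the upper layers *alignable* if they can take values $W_l^{\rm al}$ with

$$
F_l^\top W_l^{\rm al}=F_{l-1}^\top\qquad(2\le l\le L). \tag{3}
$$

An *aligned network* $\theta_{\rm al}$ has these weights, all $V_l=0$, and any first layer $W_1^{\rm al}$. It computes $\hat y_{\rm al}=F_1^\top W_1^{\rm al}x$, and its DFA and BP signals coincide.

A dense readout placed directly on the convolution is always alignable. So is a residual network of any depth with a dense readout and one feedback matrix shared by all hidden layers, as in Launay et al. (2019).

**Task.** The signal channel is $x^0\sim\mathcal N(0,\nu^2I_P)$. The labels are $y_o=\tau_o\cdot x^0$ for $o\le m$, with $\sum_o|\tau_o|^2=1$. There are also $J$ groups of *distractor* channels. Group $j$ has $mP$ channels, each with law $\mathcal N(0,\Sigma_j)$. All channels are independent. The relative error is

$$
\mathcal E(\theta)=\nu^{-2}\,\mathbb E|e|^2 ,
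$$

so the zero predictor has $\mathcal E=1$.

**Dynamics.** We train on the population, with weight decay $\lambda$ and isotropic noise $\sigma$:

$$
d\theta=-\big(D(\theta)+\lambda\theta\big)\,dt+\sigma\,dB_t. \tag{4}
$$

The initial weights are arbitrary. Let $\langle X\rangle_t$ be the average of $X(\theta)$ over the noise and over the time interval $[0,t]$. Our main result concerns a weak signal, with

$$
\lambda=\mu\nu^2,\qquad \exp(-\nu^{-1/2})\le\sigma\le\nu^2 \tag{5}
$$

for a fixed $\mu>0$, which may be arbitrarily small. In this regime we write

$$
\overline X=\limsup_{\nu\to0}\,\limsup_{t\to\infty}\,\langle X\rangle_t,\qquad \underline X=\liminf_{\nu\to0}\,\liminf_{t\to\infty}\,\langle X\rangle_t .
$$

The case $\lambda=\sigma=0$, at any signal strength, is treated in Theorems 3 and 7.

### 1.1 DFA learns a projection of the teacher

**Theorem 1.** *For every $P$ and $\alpha\in(0,1)$ there are covariances $\Sigma_1,\dots,\Sigma_J$ of norm one, with $J=O\big(P^3\log P\cdot\alpha^{-1}\log(2/\alpha)\big)$, for which the following holds.*

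*Take $m=1$, any unit teacher $\tau$, and any shortcut network with alignable upper layers such that $H=H(F_1)$ has rank $\min(r,P)$. Let $\Pi$ be the orthogonal projector onto the range of $H$, and put $\mathcal E_*=|\tau-\Pi\tau|^2$. Let $\theta_{\rm al}$ be an aligned network with $Hw^0=\Pi\tau$ and all other filters zero. Then DFA satisfies*

$$
\mathcal E_*-\alpha\;\le\;\underline{\mathcal E}\;\le\;\overline{\mathcal E}\;\le\;\mathcal E_*+\mu|\theta_{\rm al}|^2. \tag{6}
$$

*Moreover, $\Delta=\nu^{-2}\,\mathbb E(\hat y-\Pi\tau\cdot x^0)^2$ satisfies $\overline\Delta\le\alpha+\mu|\theta_{\rm al}|^2$.*

The proof is completed in Sec. 3.3. The covariances do not depend on the feedback, the teacher or the architecture. The norm $|\theta_{\rm al}|$ does not depend on $\alpha$, $\mu$ or $\nu$, so the two sides of (6) meet as $\alpha,\mu\to0$. The upper bound holds for all distractors, which makes $\mathcal E_*$ the exact worst-case error.

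If $F_1$ has independent standard Gaussian entries, the rank condition holds almost surely (Lemma 4). If $\tau$ is independent and uniform on the sphere, then $\mathcal E_*$ is zero for $r\ge P$ and has law $\mathrm{Beta}(\frac{P-r}2,\frac r2)$ otherwise. Its variance is at most $1/(2P)$, and its mean is

$$
\boxed{\;\Big(1-\frac{kC}{P}\Big)_+\;} \tag{7}
$$

For 64 channels with $3\times3$ kernels on a $224\times224$ grid, DFA explains about one percent of the variance of the labels. This is so even when the readout is dense and follows its true gradient.

### 1.2 The gap closes with BP or with untied weights

With identity shortcuts and a dense readout, one channel is enough to represent the teacher: the first layer copies $x^0$ and the readout equals $\tau$.

**Proposition 2.** *Suppose a network of this section or of Sec. 4 computes the teacher exactly at some $\theta_*$. Replace $D$ in (4) by the gradient of $\frac12\mathbb E|e|^2$. From every initialisation, the time average of $\mathcal E$ converges almost surely to a constant. In the regime (5), this constant is at most $\mu|\theta_*|^2+o(1)$ as $\nu\to0$.*

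The proof is in App. E. DFA also succeeds if the first layer keeps its local connectivity but uses a separate filter at each pixel. For Gaussian $F_1$, the map $F_1^\top W_1$ can then be any linear map, and (9) below gives $\overline{\mathcal E}=O(\mu)$. The error (7) therefore comes from the combination of random feedback and weight sharing.

## 2. When can a convolution align?

### 2.1 DFA does as well as any aligned network

**Theorem 3.** *Consider a shortcut network with any number of outputs and any linear parametrisation of $W_1$. Let the data have finite second moments. For every aligned network $\theta_{\rm al}$, with error $e_{\rm al}$, and every $\theta$,*

$$
2\,D(\theta)\cdot(\theta-\theta_{\rm al})=\mathbb E|e|^2-\mathbb E|e_{\rm al}|^2+\mathbb E|\hat y-\hat y_{\rm al}|^2. \tag{8}
$$

*For all $\lambda,\sigma\ge0$, the solution of (4) exists for all time and satisfies*

$$
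\big\langle \mathbb E|e|^2+\mathbb E|\hat y-\hat y_{\rm al}|^2+\lambda|\theta|^2\big\rangle_t\le \mathbb E|e_{\rm al}|^2+\lambda|\theta_{\rm al}|^2+N\sigma^2+\frac{|\theta_0-\theta_{\rm al}|^2}{t}. \tag{9}
$$

*If $\lambda=\sigma=0$ and $e_{\rm al}=0$, then $\mathbb E|e|^2\to0$ from every initialisation.*

*Proof.* For fixed $h_{l-1}$, the vector $h_l$ is affine in the parameters of layer $l$. That layer therefore contributes $\mathbb E[e\cdot F_l^\top(h_l-W_l^{\rm al}h_{l-1})]$ to $D(\theta)\cdot(\theta-\theta_{\rm al})$. By (3), the sum over layers telescopes:

$$
\sum_{l=1}^L F_l^\top(h_l-W_l^{\rm al}h_{l-1})=h_L-F_1^\top W_1^{\rm al}x=e-e_{\rm al}.
$$

Expanding $2e\cdot(e-e_{\rm al})$ gives (8).

Apply Itô's formula to $|\theta-\theta_{\rm al}|^2$, and use $2\theta\cdot(\theta-\theta_{\rm al})\ge|\theta|^2-|\theta_{\rm al}|^2$. The drift is bounded above by a constant, which rules out explosion. Localising and taking expectations gives (9).

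If $\lambda=\sigma=0$ and $e_{\rm al}=0$, the distance to $\theta_{\rm al}$ is nonincreasing. The error is then both Lipschitz and integrable as a function of time, so it tends to zero. ∎

### 2.2 Alignment becomes possible at $kC=mP$

Condition (3) is much weaker than $W_l\propto F_lF_{l-1}^\top$. Write $F^o$ for the $o$th column of a feedback matrix. For a convolutional layer, (2) turns (3) into one linear system for each input channel $i$:

$$
H(F_l^o)\,w^i=(F_{l-1}^o)_{i,\cdot}\qquad(o=1,\dots,m).
$$

**Lemma 4.** *For independent standard Gaussian $F^1,\dots,F^m\in\mathbb R^{C\times\Omega}$, the map $w\mapsto(H(F^o)w)_{o\le m}$ almost surely has rank $\min(kC,mP)$.*

The proof, for every group and window, is in App. A. With independent Gaussian feedback, a convolutional layer can therefore satisfy (3) almost surely if $kC\ge mP$, and almost surely cannot otherwise.

If all convolutional layers meet this threshold and the readout is dense, every linear teacher is computed by an aligned network. By Theorem 3, DFA then learns it at any depth and for any input covariance.

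## 3. Why does memorisation fail?

### 3.1 Distractor filters obey a linear equation

Let $b$ be the signal received by the first layer, viewed as a function of $(a_1,y)$. It is $F_1e$ for shortcut networks and $(F_1e)\odot g'(a_1)$ for the rule (1). Define an $r\times r$ matrix, linear in $\Sigma$, by

$$
M_\theta(\Sigma)_{cs,c's'}=\sum_{p,p'}\Sigma_{p+s,\,p'+s'}\;\mathbb E\,\frac{\partial b_{cp}}{\partial (a_1)_{c'p'}} .
$$

**Lemma 5.** *For a channel $i$ in group $j$, the block of $D(\theta)$ belonging to $w^i$ is $M_\theta(\Sigma_j)w^i$. If $m=1$ and $b=F_1e$, put $H=H(F_1)$ and $A=H(\mathbb E\nabla_{a_1}\hat y)$. Then*

$$
M_\theta(\Sigma)=H^\top\Sigma A,\qquad \mathcal E\ge|\tau-Aw^0|^2. \tag{10}
$$

*Proof.* The entries of the block are $\sum_p\mathbb E[b_{cp}x^i_{p+s}]$. The channel $x^i$ enters $b$ only through $a_1$. Gaussian integration by parts, $\mathbb E[x^if]=\Sigma_j\mathbb E\nabla_{x^i}f$, gives the first claim. Substituting $b=F_1e$ gives the formula for $M_\theta$.

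Integrating by parts in $x^0$ and using (2) gives $\mathbb E[e\,x^0]=\nu^2(Aw^0-\tau)$. The coordinates of $x^0/\nu$ are orthonormal, so Bessel's inequality gives the bound on $\mathcal E$. ∎

No linearisation is involved. The whole upper network acts on the distractor filters through $A$, which is built from the mean BP signal in the same way that $H$ is built from the feedback.

### 3.2 Misalignment makes this equation unstable

If $A=H$, the matrices $H^\top\Sigma_jA$ are positive semidefinite. The next lemma, proved in App. B, is a converse that requires no bound on $A$.

**Lemma 6.** *For $\alpha\in(0,1)$ there are $J=O\big(P^3\log P\cdot\alpha^{-1}\log(2/\alpha)\big)$ covariances of norm one with the following property. Let $r<P$ and $H,A\in\mathbb R^{P\times r}$, with $H$ injective. If a nonzero vector in the range of $A$ makes an angle of at least $\alpha$ with the range of $H$, then some $H^\top\Sigma_jA$ has a negative real eigenvalue.*

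These are the covariances of Theorem 1. For $r<P$, they give

$$
|\tau-Aw|^2\le\mathcal E_*-\alpha\quad\Longrightarrow\quad\text{some }H^\top\Sigma_jA\text{ has a negative eigenvalue.} \tag{11}
$$

To see this, note first that $Aw\ne0$, since $\mathcal E_*\le1$. Let $\vartheta$ be the angle between $\tau$ and the range of $H$, and let $\vartheta'$ be the angle between the lines through $\tau$ and $Aw$. Then

$$
\sin^2\vartheta'\le|\tau-Aw|^2\le\sin^2\vartheta-\alpha .
$$

Since $\sin^2$ is 1-Lipschitz, $\vartheta-\vartheta'\ge\alpha$. By the triangle inequality for angles, $Aw$ makes an angle of at least $\alpha$ with the range of $H$.

**Theorem 7.** *Take $m=1$, $r<P$, an injective $H$, the covariances of Lemma 6, and any $\nu>0$. Let $\hat y=f_t(W_1x)$, where each $f_t$ is $C^1$ with bounded gradient. The functions $f_t$ may evolve by any rule for which $A(t)$ is continuous.*

*Train $W_1$ with the signal $F_1e$, without noise or weight decay. Assume that the initial filters of each group span $\mathbb R^r$, as almost all initialisations do. If $W_1(t)$ and $A(t)$ converge, then every nonzero vector in the range of $A(\infty)$ lies within an angle $\alpha$ of the range of $H$, and*

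$$
\liminf_{t\to\infty}\mathcal E\ge\mathcal E_*-\alpha .
$$

The proof is in App. C. In particular, training the upper layers by BP does not make a better limit reachable.

### 3.3 Unstable weights are rarely visited

A trajectory that never converges could still keep its error low, by moving on before any instability has time to grow. The next lemma excludes this, using only exponentially weak noise. For $\Lambda,\gamma>0$, let

$$
\mathcal B=\{\theta:\ |\theta|\le\Lambda,\ \text{some }M_\theta(\Sigma_j)\text{ has an eigenvalue of real part}\le-\gamma\}.
$$

**Lemma 8.** *Fix a network of Sec. 1 or Sec. 4 with $r<mP$, together with its feedback, the teacher and the covariances. In the regime (5), if $\overline{\mathcal E}<\infty$ then $\overline{\mathbf 1_{\mathcal B}}=0$.*

The proof, in App. C, compares two time scales. The instability forces the weights to move a fixed distance within a time of order $\log(1/\sigma)$. But DFA moves at a speed controlled by the error, which is typically of order $\nu$. Such fast motion can therefore occur only rarely.

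*Proof of Theorem 1.* By (2), $\hat y_{\rm al}=\Pi\tau\cdot x^0$. Dividing (9) by $\nu^2$ gives

$$
\overline{\mathcal E+\Delta+\mu|\theta|^2}\le\mathcal E_*+\mu|\theta_{\rm al}|^2. \tag{12}
$$

This proves the upper bound. For the lower bound we may assume $\mathcal E_*>\alpha$, and hence $r<P$.

Fix $\Lambda$. On the ball $|\theta|\le\Lambda$, the matrix $A$ is bounded by a constant $K_\Lambda$ that does not depend on $\nu$. The set

$$
\{(A,w):\ |A|\le K_\Lambda,\ |w|\le\Lambda,\ |\tau-Aw|^2\le\mathcal E_*-\alpha\}
$$

is compact. On it, the smallest real part among the eigenvalues of all the $H^\top\Sigma_jA$ is continuous, and it is negative by (11). It is therefore at most $-\gamma$ for some $\gamma>0$.

By (10), every $\theta$ with $|\theta|\le\Lambda$ and $\mathcal E\le\mathcal E_*-\alpha$ lies in $\mathcal B$. Lemma 8, together with Markov's inequality applied to (12), gives

$$
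\underline{\mathcal E}\ge(\mathcal E_*-\alpha)\Big(1-\frac{1+\mu|\theta_{\rm al}|^2}{\mu\Lambda^2}\Big).
$$

Letting $\Lambda\to\infty$ proves (6). Subtracting the lower bound from (12) gives the bound on $\overline\Delta$. ∎

## 4. The case of standard nonlinear networks

We now return to the rule (1), with $m$ outputs, depth $L\ge2$ and no shortcuts. The first layer is convolutional. The other layers have arbitrary linear parametrisations and need not be alignable. We assume that

$$
g'(a)+g'(-a)=2\bar g\quad\text{for a constant }\bar g\ne0 .
$$

This holds for softplus, GELU, SiLU and the identity. It implies $g(a)-g(-a)=2\bar ga$. Two channels per layer and a dense readout can thus represent the teacher, and Proposition 2 then applies.

Let $\mathcal C$ be a convex cone of covariances, and fix a sequence $\Sigma_1,\Sigma_2,\dots$ that is dense among its elements of norm one. We say that DFA *fails on $\mathcal C$* if there is an error floor $\mathcal E_0>0$, depending only on $\mathcal C$, $\tau$, $g$, and the first layer and its feedback, with the following property. For all upper layers and their feedback, all $\Lambda,\mu>0$, and all sufficiently large $J$,

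$$
\overline{\mathbf 1\{|\theta|\le\Lambda,\ \mathcal E\le\mathcal E_0\}}=0 .
$$

The floor is the same for every depth and every bound on the weights.

**Theorem 9.** *Let $F_1$ have independent standard Gaussian entries, and let $\tau$ be independent and uniform on the unit sphere of $\mathbb R^{mP}$.*

*(i) If $C\le m\lfloor(P-m)/k\rfloor$, then almost surely DFA fails on the cone of all covariances.*

*(ii) Let $m=1$ and $\Omega=\mathbb Z_P$, let $\mathcal K$ be an interval, and put $n=\lfloor P/2\rfloor$. Then DFA fails on the cone of translation-invariant covariances with probability at least*

$$
1-\frac1{2^{n}}\sum_{i=0}^{kC-1}\binom ni .
$$

The proof is in App. D. It shows that, once the error is small, the filter $w^0$ that reads the signal is itself an unstable direction for some distractor covariance.

The probability in (ii) tends to one as $P\to\infty$ if $kC/P$ stays below a constant smaller than $1/4$. For linear networks of uniform width, (i) nearly meets the sufficient condition of Sec. 2.2, and the two are exactly complementary when $m=1$. With ten outputs, a $32\times32$ grid and $3\times3$ kernels, failure occurs for $C\le1120$, while $C\ge1138$ guarantees success.

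## 5. What remains open?

Our lower bounds concern constructed tasks with many input channels. Their number is polynomial in $P$ in Theorems 1 and 7, and we give no bound on it in Theorem 9. We do not claim that (7) predicts the error on natural images.

The exact law is proved for one output and alignable upper layers. For standard networks we obtain only a positive error floor at bounded weights. For fixed $m$ and large $P$, we conjecture that (7) becomes $(1-kC/(mP))_+$.

Finally, (4) uses isotropic noise in place of the sampling noise of stochastic gradient descent, and Proposition 2 does not bound the time that BP needs.

## A. Derivation of the alignment threshold

We prove Lemma 4. The minors of the map are real polynomials in $F$. It therefore suffices to attain the rank $\min(kC,mP)$ for one complex choice of $F$.

Let $\chi_\omega$ be the characters of $\Omega$, and let $\psi_\omega\in\mathbb C^k$ be their restrictions to $\mathcal K$. In the Fourier basis, the rows of the map are

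$$
\chi_\omega^\top H(F^o)=\hat F^o(\omega)\otimes\psi_\omega,\qquad \hat F^o_c(\omega)=\sum_pF^o_{cp}\chi_\omega(p). \tag{13}
$$

Each row $(\omega,o)$ can thus be chosen freely in $\mathbb C^C\otimes\psi_\omega$.

We use the defect form of Rado's theorem (1942). Given subspaces $E_1,\dots,E_n$, the largest rank of a family $v_i\in E_i$ is

$$
\min_{I\subset\{1,\dots,n\}}\Big(n-|I|+\dim\sum_{i\in I}E_i\Big).
$$

Let a set $I$ of rows involve a set $S$ of frequencies, and let $Q$ be the orthogonal projector onto the span of $\{\psi_\omega:\omega\in S\}$. Since $\sum_\omega\psi_\omega\psi_\omega^*=PI_k$,

$$
k|S|=\sum_{\omega\in S}|Q\psi_\omega|^2\le\sum_\omega|Q\psi_\omega|^2=P\operatorname{rank}Q .
$$

We have $|I|\le m|S|$, and the sum of the subspaces has dimension $C\operatorname{rank}Q$. The quantity being minimised is therefore at least

$$
mP\Big(1-\frac{|S|}P\Big)+kC\,\frac{|S|}P\ge\min(mP,kC).\qquad∎
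$$

## B. Construction of the distractors

We prove Lemma 6.

**Reduction to a determinant.** Let $\rho\ge1$ be the rank of $A$. Write $A=XR$, with $X\in\mathbb R^{P\times\rho}$ and $R\in\mathbb R^{\rho\times r}$ both of rank $\rho$. Then $Y=HR^\top$ has rank $\rho$, and its range lies in that of $H$. The largest principal angle between the ranges of $X$ and $Y$ is thus at least $\alpha$.

The matrices $H^\top\Sigma XR$ and $RH^\top\Sigma X=Y^\top\Sigma X$ have the same nonzero eigenvalues. A real matrix with negative determinant has a negative real eigenvalue. For $\Sigma=ZZ^\top$ with $Z\in\mathbb R^{P\times\rho}$, it therefore suffices that

$$
\det(Z^\top X)\det(Z^\top Y)<0. \tag{14}
$$

**A Gaussian $Z$ satisfies (14) with probability at least $\alpha/\pi$.** Choose orthonormal bases $(x_i)$ and $(y_i)$ of the two ranges with $x_i\cdot y_j=\delta_{ij}\cos\alpha_i$ and $\alpha_1\ge\alpha$. This change of basis multiplies the product in (14) by a nonzero constant, so we bound the probability of each sign.

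The vectors $x_1,y_1$ are orthogonal to all the others. Hence $(Z^\top x_1,Z^\top y_1)$ is independent of the remaining columns of the two matrices. Condition on those columns. The determinants become $v\cdot Z^\top x_1$ and $v'\cdot Z^\top y_1$, where the cofactor vectors $v,v'$ are almost surely nonzero.

These are centred, jointly Gaussian variables whose correlation $c$ satisfies $|c|\le\cos\alpha$. Their signs differ with probability $\arccos(c)/\pi$, which lies in $[\alpha/\pi,\,1-\alpha/\pi]$.

**One finite family serves all pairs.** We use two standard facts.

- A class of sets defined by one polynomial inequality of degree $d$ with $\ell$ real parameters has VC dimension $O(\ell\log(2d))$ (Goldberg and Jerrum, 1995).
- For such a class, of VC dimension $d_{\rm VC}$, and any probability measure, some set of $O(d_{\rm VC}\,\varepsilon^{-1}\log(2/\varepsilon))$ points meets every member of measure at least $\varepsilon$ (Blumer et al., 1989).

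The sets of matrices $Z$ defined by (14) have $2P\rho$ parameters and degree $4\rho$, so $d_{\rm VC}=O(P^2\log P)$. Apply the second fact with $\varepsilon=\alpha/\pi$, once for each $\rho<P$. The nonzero matrices $ZZ^\top$ so obtained, scaled to norm one, form the required family. ∎

## C. Detailed analysis of the instability

**Lemma 10.** *Let $M_0$ have an eigenvalue with negative real part. There are $\kappa,\eta>0$ and a 1-Lipschitz, positively homogeneous function $\Psi:\mathbb R^r\to\mathbb R$, positive somewhere, with the following property. If $\dot z=-M(t)z+f(t)$ and $|M(t)-M_0|\le\eta$, then for almost every $t$,*

$$
\frac{d}{dt}\Psi(z)\ge\kappa\Psi(z)-|f(t)| .
$$

*Proof.* Choose $\kappa>0$ below the largest real part of an eigenvalue of $-M_0$, and different from all these real parts. Split $z=z_++z_-$ along the spectral subspaces with real parts above and below $\kappa$.

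These subspaces carry Euclidean norms in which, under $\dot z=-M_0z$, the growth rate of $\|z_+\|$ is at least $\kappa+\eta'$ and that of $\|z_-\|$ is at most $\kappa-\eta'$, for some $\eta'>0$. Scale the norms so that $c|z|\le\|z_+\|+\|z_-\|\le|z|$ for some $c>0$, and set $\Psi(z)=\|z_+\|-\|z_-\|$. Then

$$
\frac d{dt}\Psi(z)\ge\kappa\Psi(z)+(c\eta'-\eta)|z|-|f| .
$$

Take $\eta=c\eta'$. ∎

Below, $U_j$ is the matrix whose columns are the filters of group $j$.

### C.1 Proof of Theorem 7

Suppose that some $M_0=H^\top\Sigma_jA(\infty)$ has a negative eigenvalue. By Lemma 5, $\dot U_j=-H^\top\Sigma_jA(t)\,U_j$. The flow of a linear equation is invertible, so $U_j(t)$ has rank $r$ at all times.

Choose $t_0$ after which $H^\top\Sigma_jA(t)$ stays within $\eta$ of $M_0$, and choose $\xi$ with $\Psi(U_j(t_0)\xi)>0$. By Lemma 10, $U_j(t)\xi$ grows exponentially. This contradicts the convergence of $W_1$.

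Hence no such eigenvalue exists. Lemma 6 gives the claim about angles. By (11), $|\tau-A(\infty)w^0(\infty)|^2>\mathcal E_*-\alpha$, and (10) gives the claim about the error. ∎

### C.2 Proof of Lemma 8

All constants in this proof are independent of $\nu$, which we take to be small.

**Uniform estimates.** For $|\theta|\le\Lambda+1$ and $\nu\le1$, the activations have bounded second moments. Cauchy–Schwarz gives

$$
|D(\theta)|\le K\,(\mathbb E|e|^2)^{1/2}. \tag{15}
$$

By dominated convergence, $M_\theta(\Sigma_j)$ is jointly continuous in $(\theta,\nu)$, including at $\nu=0$. It is therefore bounded and uniformly continuous on this set.

The unstable matrices arising from $\mathcal B$ lie in a compact set of matrices that have an eigenvalue of real part at most $-\gamma$. Cover this set by finitely many balls, each centred at one of its points $M_0$ and of radius $\eta(M_0)/3$, with $\eta$ as in Lemma 10. Choose $d\in(0,1)$ so that moving $\theta$ by at most $d$ changes every $M_\theta(\Sigma_j)$ by less than the smallest radius. For small $\nu$, the decay $\lambda$ is also below that radius.

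**Escape in logarithmic time.** Start at $\theta_0\in\mathcal B$, and take the corresponding $j$, $M_0$, $\Psi$ and $\kappa$. Let $S$ be the first time at which $|\theta_t-\theta_0|=d$.

The matrix $U_j(0)$ has $mP>r$ columns, so $U_j(0)\xi=0$ for some unit vector $\xi$. By Lemma 5, $u_t=U_j(t)\xi/\sigma$ satisfies

$$
du=-M(t)u\,dt+d\beta,\qquad u_0=0,\qquad M(t)=M_{\theta_t}(\Sigma_j)+\lambda I,
$$

where $\beta$ is a standard Brownian motion in $\mathbb R^r$. Up to time $S$ we have $|M(t)-M_0|\le\eta$, $|u_t|\le d/\sigma$ and, after enlarging $K$, $|M(t)|\le K$.

Fix $v$ with $\Psi(v)=1$. Choose $h>0$ and $R$ such that

$$
2|v|(e^{Kh}-1)\le\tfrac14,\qquad \tfrac R2\ge1+K\int_0^\infty e^{-\kappa t}(1+t)\,dt .
$$

Consider the event

$$
\sup_{t\le h}|\beta_t|\le2R|v|,\qquad|\beta_h-Rv|\le\tfrac R4,\qquad|\beta_{h+t}-\beta_h|\le1+t\ \text{ for all }t\ge0 .
$$

It has positive probability. Since there are finitely many centres $M_0$, this probability is at least a constant $p_0>0$.

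On this event, if $S\ge h$, Grönwall's inequality gives $|u_h-\beta_h|\le2R|v|(e^{Kh}-1)\le R/4$. Hence $\Psi(u_h)\ge R/2$.

The process $z_t=u_{h+t}-(\beta_{h+t}-\beta_h)$ satisfies the equation of Lemma 10 with $|f(t)|\le K(1+t)$. By the choice of $R$, we get $\Psi(z_t)\ge e^{\kappa t}$ while $h+t\le S$. For those $t$,

$$
e^{\kappa t}-1-t\le|u_{h+t}|\le d/\sigma .
$$

So $S\le T:=K'\log(1/\sigma)$ with probability at least $p_0$, for a constant $K'$.

**The cost of escaping.** If $S\le T$, then (4) gives

$$
d\le\int_0^S|D(\theta_t)|\,dt+\lambda(\Lambda+1)T+\sigma\sup_{t\le T}|B_t| .
$$

By (5), $T\le K'\nu^{-1/2}$, so the last two terms tend to zero in probability. With probability at least $p_0/2$, we therefore have $S\le T$ and an integral of at least $d/2$. By (15) and Cauchy–Schwarz, this forces

$$
\int_0^T\mathbb E|e|^2\,dt\ge\frac{d^2}{4K^2T}.
$$

By the Markov property, the mean of $\int_t^{t+T}\mathbb E|e|^2$ over the noise is at least $cT^{-1}\Pr(\theta_t\in\mathcal B)$, for every $t$ and a constant $c>0$. Averaging over $t$ gives

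$$
\limsup_{t\to\infty}\langle\mathbf 1_{\mathcal B}\rangle_t\le\frac{T^2\nu^2}{c}\,\limsup_{t\to\infty}\langle\mathcal E\rangle_t .
$$

Since $T^2\nu^2\le K'^2\nu\to0$, the lemma follows. ∎

## D. Proof for standard networks

We prove Theorem 9.

**The mean error is bounded.** The readout parameters satisfy

$$
2D_L\cdot\theta_L=2\,\mathbb E[e\cdot\hat y]\ge\mathbb E|e|^2-\nu^2 .
$$

Let $\zeta$ be the explosion time. Itô's formula for $|\theta_L|^2$ bounds the mean of $\int_0^{t\wedge\zeta}\mathbb E|e|^2$ by $|\theta_L(0)|^2+(\nu^2+N\sigma^2)t$.

The block $D_l$ is bounded by $(\mathbb E|e|^2)^{1/2}$ times a polynomial in the norms of the lower layers. By induction on $l$, every layer stays bounded on $[0,t\wedge\zeta)$. Hence $\zeta=\infty$ and $\overline{\mathcal E}\le1$.

**Action on the signal filter.** Define the linear map

$$
\mathcal L(\Sigma)=\bar g\sum_oH(F_1^o)^\top\Sigma\,\tau_o\in\mathbb R^r .
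$$

Each coordinate of $a_1$ is a centred Gaussian, so the mean of $g'$ at that coordinate is $\bar g$. The signal channel enters $b$ through both $a_1$ and $y$. Integration by parts gives

$$
\nu^{-2}\,\mathbb E[b_{cp}x^0_q]=\sum_{c',s'}\mathbb E\Big[\frac{\partial b_{cp}}{\partial(a_1)_{c',q-s'}}\Big]w^0_{c's'}-\bar g\sum_o(F_1^o)_{cp}\,\tau_{o,q}.
$$

Multiplying by $\Sigma_{p+s,q}$ and summing over $p$ and $q$ yields

$$
M_\theta(\Sigma)w^0-\mathcal L(\Sigma)=\nu^{-2}\,\mathbb E[H(b)^\top\Sigma x^0].
$$

Since $|b|$ is at most a constant times $|e|$, Cauchy–Schwarz gives

$$
|M_\theta(\Sigma)w^0-\mathcal L(\Sigma)|\le K_1|\Sigma|\sqrt{\mathcal E}. \tag{16}
$$

The constant $K_1$ depends only on $F_1$, $g$, $k$ and $P$.

**DFA fails whenever $\mathcal L(\mathcal C)=\mathbb R^r$.** Choose elements of $\mathcal C$ that $\mathcal L$ maps to the $2r$ signed coordinate vectors. Small perturbations of these vectors still span $\mathbb R^r$ positively. So there is $\varepsilon_0>0$ such that every linear map within $\varepsilon_0$ of $\mathcal L$ also maps $\mathcal C$ onto $\mathbb R^r$. Set $\mathcal E_0=(\varepsilon_0/K_1)^2$.

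Fix the upper layers and $\Lambda$. If $|\theta|\le\Lambda$, $\mathcal E\le\mathcal E_0$ and $\nu\le1$, then $\nabla_{a_1}\hat y$ and $\mathbb E|e|$ are bounded. Hence the linear map $M_\theta(\cdot)$ has norm at most some $K_\Lambda$ that is independent of $J$ and $\nu$. By (16), the pair $(M_\theta,w^0)$ lies in

$$
\mathcal Z=\{(M,w):\ |M|\le K_\Lambda,\ |w|\le\Lambda,\ |M(\cdot)w-\mathcal L|\le\varepsilon_0\},
$$

where $M$ ranges over linear maps from symmetric $P\times P$ matrices to $r\times r$ matrices. This set is compact and does not depend on $J$ or $\nu$.

For $(M,w)\in\mathcal Z$, the map $\Sigma\mapsto M(\Sigma)w$ sends $\mathcal C$ onto $\mathbb R^r$. Thus $w\ne0$, and some nonzero $\Sigma\in\mathcal C$ satisfies $M(\Sigma)w=-w$. By density, some $M(\Sigma_j)$ has an eigenvalue with negative real part.

This condition is open in $M$. By compactness, there are $J_0$ and $\gamma>0$ such that, throughout $\mathcal Z$, some $j\le J_0$ gives a real part of at most $-\gamma$. For $J\ge J_0$, the set $\{|\theta|\le\Lambda,\ \mathcal E\le\mathcal E_0\}$ is therefore contained in $\mathcal B$. Lemma 8 then gives failure, provided $r<mP$, which holds in both cases below.

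**Case (i).** Here $r\le m(P-m)$, and the $\tau_o$ are almost surely linearly independent. Let $\mathcal Y$ be their span.

If the convex cone $\mathcal L(\mathcal C)$ is not all of $\mathbb R^r$, it lies in a closed half-space. Testing on $\Sigma=vv^\top$, we obtain $u\ne0$ with

$$
\sum_o\big(v\cdot H(F_1^o)u\big)(v\cdot\tau_o)\ge0\qquad\text{for all }v\in\mathbb R^P .
$$

Replace $v$ by $v+tz$ with $z\perp\mathcal Y$. The left side is affine in $t$, so its slope must vanish for every $v$. By linear independence of the $\tau_o$, we get $z\cdot H(F_1^o)u=0$ for each $o$. Thus every $H(F_1^o)u$ lies in $\mathcal Y$, and the linear map

$$
(u,R)\longmapsto\Big(H(F_1^o)u-\sum_{o'}R_{oo'}\tau_{o'}\Big)_{o\le m}
$$

on $\mathbb R^r\times\mathbb R^{m\times m}$ is not injective.

Injectivity of this map is the nonvanishing of a polynomial in $(F_1,\tau)$, and is unaffected by rescaling $\tau$. One example therefore shows that it holds almost surely.

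Divide the channels into $m$ sets of size at most $\lfloor(P-m)/k\rfloor$. Take $F_1^o$ generic on set $o$ and zero elsewhere. By Lemma 4, $H(F_1^o)$ is injective on the coordinates of that set, and its range has dimension at most $P-m$. A generic $\mathcal Y$ meets each of these ranges only at zero. This gives the required example.

**Case (ii).** The claim is empty if $r>n$, so assume $r\le n$. Translation-invariant covariances are the nonnegative combinations of the $n+1$ orthogonal projectors $Q_\omega$ onto the frequency pairs $\{\omega,-\omega\}$. We need the vectors $v_\omega=H(F_1)^\top Q_\omega\tau$ to span $\mathbb R^r$ positively.

Any $r$ of them are almost surely linearly independent. Again one complex example suffices. Choose one frequency from each of the $r$ pairs, and let $\tau$ be the sum of their characters. By (13), $v_\omega=\hat F_1(\omega)\otimes\psi_\omega$. Divide these frequencies into $C$ sets of size $k$, and let $\hat F_1(\omega)$ be the $c$th coordinate vector on set $c$. The resulting matrix is block diagonal, with nonsingular Vandermonde blocks.

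The joint law of the $v_\omega$ is unchanged when any one of them changes sign, because $\tau$ is uniform. Wendel's theorem (1962) states that $n+1$ vectors in general position in $\mathbb R^r$, with this symmetry, lie in a common half-space with probability $2^{-n}\sum_{i<r}\binom ni$. Otherwise they span $\mathbb R^r$ positively. ∎

## E. Details about backpropagation

We prove Proposition 2. Put $\Phi=\mathcal E+\mu|\theta|^2$ and $\beta=\nu^2/\sigma^2\ge\nu^{-2}$. With BP, (4) is the Langevin diffusion for the density $e^{-\beta\Phi}/Z$, where $Z<\infty$.

A Langevin diffusion with a smooth potential and a finite Gibbs measure is recurrent and does not explode. From every starting point, its time averages of integrable functions converge almost surely to their Gibbs averages (Grigor'yan, 1999; Khasminskii, 2012, Ch. 4).

Let $\Phi_G$ be the Gibbs average of $\Phi$. Jensen's inequality gives

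$$
e^{(\beta-1)\Phi_G}\le\frac1Z\int e^{-\Phi}\,d\theta\le\frac{(\pi/\mu)^{N/2}}{Z}.
$$

Near $\theta_*$ we have $\mathbb E|e|^2\le K|\theta-\theta_*|^2$, uniformly in $\nu\le1$. On the ball of radius $\nu^2$ around $\theta_*$, it follows that $\Phi\le\mu|\theta_*|^2+O(\nu^2)$. Hence, for a constant $c>0$,

$$
Z\ge c\,\nu^{2N}\exp\!\big(-\beta(\mu|\theta_*|^2+O(\nu^2))\big).
$$

Combining the two bounds,

$$
\Phi_G\le\frac{\beta}{\beta-1}\big(\mu|\theta_*|^2+O(\nu^2)\big)+\frac{O(\log(1/\nu))}{\beta-1}=\mu|\theta_*|^2+o(1).
$$

Since $\mathcal E\le\Phi$, the proposition follows. ∎
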